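# Weisfeiler–Leman Tests on Combinatorial Complexes See Exactly Rational Homotopy: A Classification of Topological Expressive Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological neural networks are designed to exploit the topology of their inputs, yet their expressive power is mostly measured by isomorphism testing. In this paper, we determine which homotopy information the entire Weisfeiler–Leman hierarchy can reliably extract from a combinatorial complex. For simply connected spaces, in any fixed range of degrees, the answer is exactly the rational homotopy type. For nilpotent spaces, the only additional information is the image of the fundamental group in its rationalization. If two spaces agree in these data, we construct, for every order, simplicial models of them that the test of that order cannot distinguish. The construction hides arbitrary towers of Postnikov invariants with finite coefficients. If the spaces disagree, the Combinatorial Complex Weisfeiler–Leman test with boundedly many marked flags separates all their models, whatever their size. The order required is linear in the sum of the rational Betti numbers in the given range, and this dependence is optimal.

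## I. Introduction

Simplicial, cellular and combinatorial complexes describe the shape of data as well as its relations. Access to this shape is a central motivation for topological deep learning [2], [4]. One space, however, is represented by infinitely many complexes. A network recognizes a topological property only if it does so on all of them, and its ability to separate particular non-isomorphic complexes gives no such guarantee.

Weisfeiler–Leman (WL) tests are the usual measure of what these networks can compute. Chen et al. [1] place the simplicial and cellular tests [3] within one refinement, the Combinatorial Complex Weisfeiler–Leman (CCWL) test. Akbari et al. [6] study a strict hierarchy of tests on tuples of cells. Eitan et al. [5] show that ordinary higher-order message passing misses orientability and homology, and that more expensive architectures repair some of these failures. These works leave a basic question open: which topological information becomes available at *some* fixed order, and which is missed at *every* order?

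We answer this question for nilpotent spaces. The simply connected case can be stated concretely. Let $X$ and $Y$ be simply connected finite complexes of dimension less than $n$, where $n\ge3$, and wedge the same number of $n$-spheres onto each. This changes no homotopy or homology group below degree $n$. If $X$ and $Y$ are not rationally equivalent, one fixed order separates all complexes that represent the two resulting spaces. If they are rationally equivalent, every order fails on some such pair. The contributions are as follows.

- **Exact classification.** We give a necessary and sufficient condition for two nilpotent homotopy $m$-types to have indistinguishable models at every order (Theorem 15).
- **A general hiding construction.** We show that Postnikov invariants with finite coefficients can be changed without detection, simultaneously at all stages of a tower (Theorem 13). This gives a lower bound for every invariant of simply connected $m$-types that is not a rational invariant.
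- **Optimal order.** We recover the remaining information from the stable colors of marked CCWL (Theorem 7), and prove that the order must grow linearly with the Betti numbers (Proposition 18).

## II. Related Work

This section reviews the closest expressivity results and identifies the classical ideas used in our proofs.

### A. Topological Expressivity of Higher-Order Networks

The framework of [1] compares tests across domains and asks which neighborhoods are needed. The hierarchy of [6] is characterized by a counting logic and a pebble game. Neither describes its tests in terms of the underlying spaces.

The closest work is [5]. It derives blindspots of message passing from common coverings and obtains full expressivity when the order is unbounded. Our lower bounds hold at every fixed order and arbitrary depth. They also apply to every rationally equivalent pair of simply connected spaces, which makes a complete classification possible.

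### B. Counting Logic and Linear Algebra

Counting logic with boundedly many variables can express rank over $\mathbb Q$ [10], but cannot express solvability of linear equations over a nontrivial finite abelian group [7], [9]. Our theorem extends this contrast from linear systems to homotopy types.

For the lower bound, we use the idea of Cai, Fürer and Immerman [7] of moving a twist away from the pebbles. The new steps are to do this for an arbitrary cohomology class on an arbitrary complex, and to make the construction repeatable. For the upper bound, we combine discrete Hodge theory [11], equitable partitions [12], and the marking used in subgraph networks [13].

## III. Preliminaries

We first define the tests and then recall the required homotopy theory. An integer $m\ge1$ is fixed throughout, and $b_j$ denotes the $j$-th rational Betti number.

### A. Combinatorial Complexes and Their Tests

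**Definition 1 (Combinatorial Complex [1], [2]).** A combinatorial complex $K$ is a family of nonempty subsets of a finite set, called cells, with a rank function $\mathrm{rk}:K\to\mathbb Z_{\ge0}$ that is monotone under inclusion. All singletons are cells of rank zero. Write $\sigma\prec\tau$ if $\sigma\subset\tau$ and $\mathrm{rk}(\tau)=\mathrm{rk}(\sigma)+1$, and let $\preceq$ be the reflexive-transitive closure of $\prec$.

A *$j$-flag* is a chain of $j+1$ distinct cells. The flags form a simplicial complex, whose realization is denoted by $|K|$. For simplicial and regular cell complexes, this is the usual underlying space.

**Definition 2 (Test of Order $k$).** The bijective game on $K,L$ uses $k$ pairs of pebbles. In each round, Spoiler lifts a pair and Duplicator chooses a bijection $f$ from the cells of $K$ to those of $L$. Spoiler then places the pair on some $\sigma$ and $f(\sigma)$. We write $K\equiv_kL$ if Duplicator can ensure forever that the pebbled correspondence preserves and reflects rank, equality and $\preceq$.

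For $k\ge2$, this is equivalence under $(k-1)$-dimensional WL and under $k$-variable counting logic [7], [8]. Using the four neighborhoods in place of $\preceq$, or the pair quantifiers of [6], gives the same hierarchy up to a change of $k$.

**Definition 3 (Marked CCWL).** Let $F(K)$ be the simplicial complex of $j$-flags with $j\le m+1$. Given an $s$-tuple of its simplices, called *marks*, color each flag by its sequence of ranks and by the set of positions at which it occurs in the tuple. Refine by the CCWL rule of [1]:

$$c^{(t+1)}(\sigma)=\mathrm{HASH}\big(c^{(t)}(\sigma),\,c^{(t)}_{\mathcal B}(\sigma),\,c^{(t)}_{\mathcal C}(\sigma),\,c^{(t)}_{\mathcal N_\downarrow}(\sigma),\,c^{(t)}_{\mathcal N_\uparrow}(\sigma)\big).$$

The first two multisets contain the colors of the faces and cofaces of codimension one. The last two contain the color pairs of an adjacent simplex and a shared face or coface.

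To compare $K$ and $L$, refine all their marked copies together until the coloring is stable. We say that they *agree under $s$ marks* if their multisets of color histograms, taken over all $s$-tuples, coincide.

### B. Homotopy Types

An *$m$-type* is a connected CW complex with $\pi_j=0$ for $j>m$. Every connected complex $Z$ has an $(m+1)$-connected map to an $m$-type $P_mZ$, its Postnikov section. This section retains the homotopy groups, homology groups and cohomology operations of $Z$ through degree $m$.

A connected space is *nilpotent* if its fundamental group is nilpotent and acts nilpotently on the higher homotopy groups. This includes all simply connected spaces. It has *finite type* if its homotopy groups are finitely generated. Its rationalization is denoted by $X\to X_{\mathbb Q}$, and $\Gamma_X$ denotes the image of $\pi_1X$ in $\pi_1X_{\mathbb Q}$.

**Definition 4 (Models and Rational Data).** A combinatorial complex $K$ is a *model* of an $m$-type $X$ if $|K|$ is connected and $P_m|K|\simeq X$. For nilpotent $X,Y$, write $X\sim_{\mathbb Q}Y$ if some pointed homotopy equivalence $X_{\mathbb Q}\to Y_{\mathbb Q}$ carries $\Gamma_X$ onto $\Gamma_Y$. A map is *$m$-rational* if it is bijective on $H^j(-;\mathbb Q)$ for $j\le m$ and injective on $H^{m+1}(-;\mathbb Q)$.

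For simply connected spaces, $\sim_{\mathbb Q}$ is ordinary rational homotopy equivalence. A *principal $K(A,j)$-fibration* over $W$ is the homotopy fiber of a map $W\to K(A,j+1)$. We use three standard facts.

- **(F1)** A nilpotent $m$-type $X$ of finite type is homotopy equivalent to a complex with finite skeleta. The map $X\to X_{\mathbb Q}$ is a rational cohomology isomorphism. The space $X_{\mathbb Q}$ is built from a point by finitely many principal $K(V,j)$-fibrations, with $V$ a finite-dimensional rational vector space and with nondecreasing degrees $1\le j\le m$ [14], [15].
- **(F2)** If a map of nilpotent spaces is surjective on $\pi_1$, its Moore–Postnikov tower has a refinement by principal fibrations, finitely many in each degree. Their groups are subquotients of the homotopy groups of the homotopy fiber [14, Ch. II].
- **(F3)** An $m$-rational map between nilpotent $m$-types of finite type, or their rationalizations, is a rational homotopy equivalence. This is the uniqueness of minimal models through degree $m$ [16].

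## IV. Methods

We first show that marked CCWL recovers the rational data. We then hide one Postnikov invariant and extend the construction to towers. Finally, we combine the two directions and derive consequences.

### A. Stable Colors Recover Rational Homotopy

**Lemma 5.** *If $K\equiv_{(s+2)(m+2)}L$, then $K$ and $L$ agree under $s$ marks.*

*Proof.* Divide the pebbles into $s+2$ groups of $m+2$, and place each group on a flag one cell at a time. Duplicator's successive bijections induce a bijection between tuples of cells of each length, and it restricts to flags. She therefore wins the $(s+2)$-pebble game on flags, preserving rank sequences and the face relation.

The first $s$ moves give a bijection between tuples of marks. For corresponding tuples, she wins the two-pebble game on the marked Hasse graphs of $F(K)$ and $F(L)$. These graphs thus have equal histograms under color refinement.

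A coloring that is stable for faces and cofaces is also stable for the two adjacencies. Indeed, the adjacent simplices through a shared face are its cofaces with the original simplex removed, and the same holds dually. Hence the CCWL histograms agree. ∎

Order each flag by rank. Give the real cochains of $F(K)$ the inner product in which the flag indicators are orthonormal. Let $\delta$ be the coboundary and let $\mathcal L_j=\delta\delta^*+\delta^*\delta$ be the Laplacian in degree $j$. Its kernel is isomorphic to $H^j(F(K);\mathbb R)$ [11].

**Lemma 6.** *Fix a tuple of marks, and let $U$ be the space of cochains that are constant on stable color classes.*

1. *The colors are the simplices of a $\Delta$-complex $Q$ determined by the histogram, and the coloring is a map $q:F(K)\to Q$.*
2. *The operators $\delta,\delta^*$ preserve $U$, and their matrices on $U$ are determined by the histogram.*
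3. *The map $q^*$ is injective on $H^j(-;\mathbb R)$, with cokernel isomorphic to $\ker\mathcal L_j\cap U^\perp$.*
4. *If $F(K)$ is connected and a vertex is marked, then $q$ is surjective on $\pi_1$.*

*Proof.* Different faces of a flag have different rank sequences. By stability, the color of a flag therefore determines the color of its $i$-th face. This defines the face maps of $Q$ and identifies its cochain complex with $U$.

The color of a flag also determines its number of cofaces of each color. Incidence signs depend only on rank sequences, so (2) follows. Consequently, $U^\perp$ is also invariant under both operators, and the cochain complex splits as $U\oplus U^\perp$. The Hodge decomposition of $U^\perp$ gives (3).

For (4), stability allows each edge of $Q$ to be lifted at any vertex above either endpoint. Thus edge paths lift. A marked vertex is the only vertex of its color, so loops based at that color lift to loops. ∎

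**Theorem 7.** *Let $|K|$ be connected and put $\beta=b_0(|K|)+\dots+b_m(|K|)$. If $K$ and $L$ agree under $\beta$ marks, then $|L|$ is connected and there are maps to a finite complex*

$$F(K)\longrightarrow Q\longleftarrow F(L)$$

*that are $m$-rational and surjective on fundamental groups.*

*Proof.* We first compare Betti numbers. A histogram reveals whether all marks lie on one $j$-flag $\sigma$. In that case $1_\sigma\in U$, so the histogram determines $(\mathcal L_j^r1_\sigma)(\sigma)$ for every $r\ge0$. Summing over $\sigma$ shows that the traces of all powers of $\mathcal L_j$ agree for the two complexes. Their Laplacians are therefore cospectral, and $b_j(|K|)=b_j(|L|)$ for $j\le m$.

For each $j\le m$, choose $b_j(|K|)$ flags such that an element of $\ker\mathcal L_j$ vanishing on them is zero. This is possible because the coordinate functionals span the dual of that kernel. Use these $\beta$ flags as marks. One of them is a vertex.

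Every element of $U^\perp$ vanishes on the marks, since they are singleton color classes. Hence $\ker\mathcal L_j\cap U^\perp=0$ for $j\le m$. By Lemma 6, $F(K)\to Q$ has the required properties.

Some marked copy of $F(L)$ has the same histogram and thus maps to the same $Q$. By Lemma 6, this map is surjective on $\pi_1$ and injective on cohomology. Equality of the Betti numbers makes it bijective on cohomology through degree $m$. ∎

### B. Hiding a Postnikov Invariant

For the converse, we work with simplicial sets and return to simplicial complexes at the end. A simplicial set is *finite* if it has finitely many nondegenerate simplices. We write $\langle\sigma\rangle$ for the simplicial subset generated by $\sigma$, and $\mathrm{sk}_d$ for the $d$-skeleton. All cochains below are normalized, meaning that they vanish on degenerate simplices.

**Definition 8 (Game on Simplicial Sets).** For finite simplicial sets, play the bijective $k$-pebble game on nondegenerate simplices. Write $K\approx_kL$ if Duplicator can ensure that the pebbled correspondence always extends to an isomorphism of the generated simplicial subsets.

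Strategies can be inverted and composed, so $\approx_k$ is an equivalence relation. Call a functor on finite simplicial sets *local* if it preserves the empty set, inclusions, and unions and intersections of simplicial subsets.

**Lemma 9.** *If $T$ is local and $K\approx_kL$, then $T(K)\approx_kT(L)$.*

*Proof.* For a simplex $x$ of $T(K)$, preservation of intersections gives a smallest $K_x\subseteq K$ with $x\in T(K_x)$. Preservation of unions gives $K_x=\langle\sigma\rangle$ for a unique nondegenerate $\sigma$. Call $\sigma$ the *carrier* of $x$.

Duplicator simulates the original game on the carriers. Let $f$ be her next bijection in that game. For each $\sigma$, the remaining pebbles together with $(\sigma,f(\sigma))$ determine a unique isomorphism $g_\sigma$ of generated subsets. The map $T(g_\sigma)$ takes the nondegenerate simplices with carrier $\sigma$ bijectively to those with carrier $f(\sigma)$. She plays the union of these bijections.

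By uniqueness, $g_\sigma$ agrees with the previous isomorphism on the remaining carriers. After Spoiler chooses a simplex with carrier $\sigma$, all pebbles are therefore matched by the single isomorphism $T(g_\sigma)$. ∎

We need two classical constructions.

*Principal fibrations.* For an abelian group $A$ and a cocycle $w\in Z^{j+1}(B;A)$, define a simplicial set by

$$E(B,w)_r=\{(\sigma,c):\ \sigma\in B_r,\ c\in C^j(\Delta^r;A),\ \delta c=\sigma^*w\}.$$

Its projection to $B$ is the principal $K(A,j)$-fibration classified by $w$, and $E(B,0)=B\times K(A,j)$ [17, §§23–24]. If $\delta a=w$ on a simplicial subset $B'$, then

$$\theta_a(\sigma,c)=(\sigma,c+\sigma^*a)\tag{1}$$

is an isomorphism $E(B',0)\to E(B',w)$.

*Edgewise subdivision.* The simplicial set $\mathrm{sd}_NK$ has $r$-simplices $K_{N(r+1)-1}$. The vertex positions of such a simplex form $N$ consecutive blocks of length $r+1$, and simplicial operators act on all blocks simultaneously. Write $(t,i)$ for position $i$ in block $t$. Restriction to block $t$ defines a simplicial map

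$$\varphi_t:\mathrm{sd}_NK\to K.$$

There is a homeomorphism $|\mathrm{sd}_NK|\to|K|$ that gives each block weight $1/N$ [18, §1]. Moving all weight linearly to block $t$ shows that $|\varphi_t|$ is a homotopy equivalence.

The maps $\varphi_t$ provide $N$ representatives of each cohomology class. On any given simplex, most of them vanish. Duplicator will switch between these representatives.

**Lemma 10.** *Let $K$ be a finite simplicial set of dimension at most $d$, let $A$ be a finite abelian group, and let $z\in Z^{j+1}(K;A)$ with $j\ge1$. Put $N=kd+1$, $B=\mathrm{sd}_NK$ and $z_t=\varphi_t^*z$. Then*

$$\mathrm{sk}_dE(B,0)\ \approx_k\ \mathrm{sk}_dE(B,z_1).$$

*Proof.* For $t<u$, define a $j$-cochain on $B$ by the prism formula

$$h_{tu}(\sigma)=\sum_{i=0}^j(-1)^i\,z\big(\sigma|_{(t,0),\dots,(t,i),(u,i),\dots,(u,j)}\big).\tag{2}$$

It is normalized, because a degeneracy of $\sigma$ in $B$ makes every simplex in the sum degenerate. Put $h_{ut}=-h_{tu}$ and $h_{tt}=0$. Since $z$ is a cocycle, the prism identity gives

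$$\delta h_{tu}=z_u-z_t.\tag{3}$$

View a simplex $\sigma$ of $B$ as a simplex of $K$. It has a unique expression $\eta^*\tau$, where $\tau$ is nondegenerate and $\eta$ is a monotone surjection. Call $t$ *idle* for $\sigma$ if $\eta$ is constant on block $t$. We have three properties.

1. At most $d$ indices are not idle for $\sigma$, because $\eta$ has $\dim\tau\le d$ jumps.
2. If $t$ is idle, then $z_t$ vanishes on $\langle\sigma\rangle$. Indeed, block $t$ of every simplex of $\langle\sigma\rangle$ factors through one vertex position of $\tau$.
3. If $t$ and $u$ are idle, then $h_{tu}$ vanishes on $\langle\sigma\rangle$. Each simplex in (2) then factors through at most two vertex positions of $\tau$. It has dimension $j+1\ge2$, so it is degenerate.

Call $\sigma$ the *base* of $(\sigma,c)$. Duplicator maintains an index $t$ and a cochain $a\in C^j(B;A)$ such that

- $t$ is idle for the bases of all pebbled simplices;
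- $\delta a=z_1-z_t$;
- every pebbled pair has the form $(x,\theta_a x)$.

She starts with $t=1$ and $a=0$. By property 2, $\delta a=z_1$ on the subset generated by the pebbled bases. Thus (1) supplies the isomorphism required by Definition 8.

Suppose Spoiler lifts a pair. For each simplex $\sigma$ of $B$ of dimension at most $d$, degenerate or not, choose $u_\sigma$ idle for $\sigma$ and for the at most $k-1$ remaining bases. Such an index exists by property 1 and $N>kd$. Set

$$a_\sigma=a-h_{t u_\sigma}.$$

By (3), $\delta a_\sigma=z_1-z_{u_\sigma}$. By property 3, $a_\sigma$ agrees with $a$ on the subsets generated by the remaining bases.

Duplicator plays $(\sigma,c)\mapsto\theta_{a_\sigma}(\sigma,c)$. For each $\sigma$, this is the restriction of an isomorphism over $\langle\sigma\rangle$, so it is a bijection between the nondegenerate simplices with base $\sigma$. Her move is therefore a bijection. If Spoiler selects a simplex with base $\sigma$, she replaces $(t,a)$ by $(u_\sigma,a_\sigma)$, and all three conditions continue to hold. ∎

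**Remark.** The left side of Lemma 10 is a local functor of $K$ and does not involve $z$. The lemma can therefore be applied to two complexes that are merely indistinguishable, with unrelated cocycles on the two sides. This is what allows iteration.

### C. Hiding a Tower

**Definition 11 (Finite Tower).** A *finite tower* over a connected space $W_0$ is a sequence $W_s\to\dots\to W_0$ of principal $K(A_i,j_i)$-fibrations, with $A_i$ finite abelian and $j_i\ge1$. Its *top* is $W_s$. Its *pattern* is the list $(A_1,j_1),\dots,(A_s,j_s)$.

**Lemma 12.** *Let $W_0$ have a finite $(m+1)$-skeleton, and let $W_s,W'_s$ be the tops of two finite towers over $W_0$ with the same pattern. For every $k$, there are finite simplicial sets $K\approx_kL$, of dimension at most $m+1$ and size polynomial in $k$, with $(m+1)$-connected maps $|K|\to W_s$ and $|L|\to W'_s$.*

*Proof.* Put $d=m+1$ and $N=kd+1$. We use induction on $s$. For $s=0$, let $K=L$ be a finite ordered simplicial complex of dimension at most $d$ that is homotopy equivalent to the $d$-skeleton of $W_0$.

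Suppose $K,L$ have been constructed for one stage, and let $(A,j)$ be the next entry of the pattern. Pull back the two classifying classes to cocycles $z$ on $K$ and $z'$ on $L$. Define

$$K'=\mathrm{sk}_dE(\mathrm{sd}_NK,\varphi_1^*z),\qquad L'=\mathrm{sk}_dE(\mathrm{sd}_NL,\varphi_1^*z').$$

Homotopy pullbacks of $d$-connected maps are $d$-connected, as are inclusions of $d$-skeleta. Hence $K'$ and $L'$ have $d$-connected maps to the next stages.

The functor $T(K)=\mathrm{sk}_d(\mathrm{sd}_NK\times K(A,j))$ is local. Lemmas 9 and 10 give

$$K'\approx_kT(K)\approx_kT(L)\approx_kL'.$$

Finally, a simplex of $\mathrm{sd}_NK$ of dimension at most $d$ is specified by its dimension, a nondegenerate simplex of $K$, and at most $d$ jump positions. Each stage thus multiplies the size by $O(N^d)$, with a constant depending only on $A$ and $d$. ∎

We now remove the assumption that the patterns agree.

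**Theorem 13.** *Let $W$ be a connected complex with a finite $(m+1)$-skeleton and arbitrary fundamental group. Let $X,Y$ be the tops of any two finite towers over $W$. For every $k$, there are $(m+1)$-dimensional simplicial complexes $K\equiv_kL$, of size polynomial in $k$, that model $P_mX$ and $P_mY$.*

*Proof.* Choose $n>m$ larger than all degrees in the two patterns. Replace every entry $(A,j)$ by the padded list

$$(A,n),\ (A,n-1),\ \dots,\ (A,j).\tag{4}$$

Two consecutive entries $(A,i+1),(A,i)$ can be made to cancel over any space. First use the zero class, which multiplies the space by $K(A,i+1)$. Then take the homotopy fiber of the projection onto this new factor.

The list (4) therefore has two realizations. In the *inactive* one, we cancel its entries in pairs from the end. In the *active* one, we reserve the last entry for the original fibration and cancel the others in pairs from the end. In either case at most the first entry is left over, and we give it the zero class. This adds only a factor $K(A,n)$. Later classifying classes are pulled back along the projection that forgets such factors.

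Concatenate the padded patterns of $X$ and $Y$. In one tower, make exactly the lists from $X$ active. In the other, make exactly those from $Y$ active. The two towers have the same pattern, and their tops are $X\times H$ and $Y\times H'$, where $H,H'$ are products of spaces $K(A,n)$. Since $n>m$, Lemma 12 gives $\approx_k$-equivalent simplicial sets with $m$-types $P_mX$ and $P_mY$.

To obtain simplicial complexes, forget the degeneracy maps, keep all simplices of dimension at most $m+1$, and subdivide barycentrically twice. Forgetting degeneracies preserves the homotopy type [19, App. A], and taking this skeleton preserves the $m$-type. The second subdivision of a $\Delta$-complex is a simplicial complex [20, §2.1]. This construction is local and changes the size by a bounded factor. Lemma 9 applies, and $\approx_k$ implies $\equiv_k$ for the resulting complexes. ∎

### D. The Classification Theorem

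One further lemma connects rational equivalence with finite towers.

**Lemma 14.** *If $X\sim_{\mathbb Q}Y$ are nilpotent $m$-types of finite type, then they are the tops of finite towers over a common complex with finite skeleta.*

*Proof.* Identify $X_{\mathbb Q}$ and $Y_{\mathbb Q}$ with one space $R$ so that $\Gamma_X=\Gamma_Y$. Let $M$ be the wedge of finite simplicial models of $X$ and $Y$, with its map to $R$. Write $R=R_s\to\dots\to R_0=*$ as in (F1).

We factor each map $M\to R_i$, up to homotopy, through a nilpotent $m$-type $W_i$ of finite type. The map $W_i\to R_i$ will be a rational equivalence that is injective on $\pi_1$. Start with $W_0=*$.

Given $W_i$, represent it by a simplicial set with finitely many simplices in each degree. Subdivide $M$ so that $g:M\to W_i$ is simplicial. The pullback of $R_{i+1}$ to $W_i$ is $E(W_i,z)$, for a cocycle $z$ with values in a finite-dimensional rational vector space $V$. The given lift of $M$ corresponds to a $V$-valued cochain $c$ on $M$ with $\delta c=g^*z$.

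The finitely many values of $z$ and $c$, together with a basis of $V$, generate a lattice $\Lambda\subset V$. Let $W_{i+1}$ be $E(W_i,z)$ formed with coefficients in $\Lambda$. It is nilpotent of finite type, and $c$ lifts $M$ to it. The long exact homotopy sequences show that $W_{i+1}\to R_{i+1}$ is a rational equivalence. It is injective on $\pi_1$ as well: the initial stages of degree one give central extensions by $\Lambda\subset V$, and later stages do not change $\pi_1$.

Since $W_s$ is an $m$-type, we obtain rational equivalences $X\to W_s\leftarrow Y$. Their images on $\pi_1$ coincide, because they coincide in $\pi_1R$. This common image has finite index. Let $W$ be the corresponding covering space of $W_s$, which is again a nilpotent $m$-type of finite type.

The lifts $X\to W\leftarrow Y$ are rational equivalences and are surjective on $\pi_1$. Their homotopy fibers are therefore connected, with finite homotopy groups that vanish above degree $m$. Fact (F2) supplies the towers. ∎

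**Theorem 15 (Classification).** *Let $X,Y$ be nilpotent $m$-types of finite type, and put $\beta=b_0(X)+\dots+b_m(X)$. The following are equivalent.*

- *(a) $X\sim_{\mathbb Q}Y$.*
- *(b) For every $k$, the types $X$ and $Y$ have $(m+1)$-dimensional simplicial models $K\equiv_kL$, of size polynomial in $k$.*
- *(c) Some models of $X$ and $Y$ satisfy $K\equiv_{(\beta+2)(m+2)}L$.*
- *(d) Some models of $X$ and $Y$ agree under $\beta$ marks.*

*In (c) and (d), the models may be arbitrary combinatorial complexes.*

*Proof.* Lemma 14 and Theorem 13 give (a)⇒(b). The implication (b)⇒(c) is immediate, and Lemma 5 gives (c)⇒(d).

Assume (d). The Betti numbers of $|K|$ and $X$ agree through degree $m$, so Theorem 7 provides maps $F(K)\to Q\leftarrow F(L)$. The composite

$$\rho:F(K)\longrightarrow X\longrightarrow X_{\mathbb Q}$$

is $m$-rational and has image $\Gamma_X$ on $\pi_1$.

Regard $F(K)\to Q$ as an inclusion by using its mapping cylinder. Since it is $m$-rational, $H^i(Q,F(K);V)=0$ for all $i\le m+1$ and all finite-dimensional rational vector spaces $V$. The obstructions to extending $\rho$ over $Q$, one stage of the tower (F1) at a time, lie in these groups. Hence $\rho$ extends to $\bar\rho:Q\to X_{\mathbb Q}$.

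The extension is $m$-rational, since $\rho$ and $F(K)\to Q$ are. Its image on $\pi_1$ is $\Gamma_X$, since $F(K)\to Q$ is surjective on $\pi_1$. The composite $F(L)\to Q\to X_{\mathbb Q}$ has the same two properties. Its target is an $m$-type, so it factors through $P_mF(L)\simeq Y$.

The resulting map $Y\to X_{\mathbb Q}$ is again $m$-rational, with image $\Gamma_X$ on $\pi_1$. By (F3), it induces an equivalence $Y_{\mathbb Q}\to X_{\mathbb Q}$ carrying $\Gamma_Y$ onto $\Gamma_X$. This is (a). ∎

### E. Consequences for Topological Neural Networks

Say that a network has *order at most $k$* if it gives equal outputs whenever $K\equiv_kL$. Its depth and width are unrestricted.

**Corollary 16.** *If a network of bounded order computes an invariant of simply connected $m$-types of finite type on all their $(m+1)$-dimensional simplicial models, then the invariant depends only on the rational homotopy type. Conversely, each rational type is separated from all the others at one fixed order, on all models.*

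*Proof.* These are the implications (a)⇒(b) and (c)⇒(a) of Theorem 15. ∎

The classification can also be expressed without Postnikov sections. Let $rS^n$ denote a wedge of $r$ spheres.

**Corollary 17.** *Let $X,Y$ be simply connected finite complexes, and let $n>\max(\dim X,\dim Y,2)$. Then $X$ and $Y$ are rationally homotopy equivalent if and only if, for every $k$, there are an integer $r$ and simplicial complexes $K\equiv_kL$ with*

$$|K|\simeq X\vee rS^n,\qquad |L|\simeq Y\vee rS^n.$$

*Proof.* Take $m=n-1$. If such complexes exist, they model $P_mX$ and $P_mY$, which are then rationally equivalent by Theorem 15. The resulting map $X\to P_m(Y_{\mathbb Q})$ lifts to $Y_{\mathbb Q}$ because $\dim X\le m$. The lift is a rational homology isomorphism through degree $m$, and both spaces have no rational homology above that degree. It is therefore a rational equivalence.

Conversely, take the $n$-dimensional models from Theorem 15(b). The map $X\to P_mX\simeq P_m|K|$ lifts to a map $X\to|K|$ that is bijective on homotopy groups through degree $m$. The relative homology is concentrated in degree $n$, where it equals the free group $H_n(|K|)$.

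Injectivity on $\pi_m$ and the relative Hurewicz theorem show that $\pi_n|K|\to H_n(|K|,X)$ is onto. Representing a basis by spheres gives a homology isomorphism $X\vee rS^n\to|K|$, hence a homotopy equivalence. The same argument applies to $L$. The two values of $r$ agree because $\chi(K)=\chi(L)$ and $\chi(X)=\chi(Y)$. ∎

Three cases illustrate the classification.

**Case 1 (Cohomology Operations).** Attach a 4-cell to $S^2$ by a map of Hopf invariant one or two. The two spaces are rationally equivalent. At every order there are thus indistinguishable simply connected 5-dimensional complexes with isomorphic, torsion-free integral homology, such that $Sq^2:H^2\to H^4$ is nonzero on only one of them. Giving a network the homology groups as additional input does not remove this failure.

**Case 2 (Finite Homotopy Groups).** Every nilpotent $m$-type with finite homotopy groups has, at every order, a model indistinguishable from an $m$-connected complex.

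**Case 3 (Lattices).** Orientable circle bundles over the torus with different positive Euler numbers are rationally equivalent. Their fundamental groups are torsion-free and non-isomorphic. Theorem 15 with $m=1$ and $\beta=3$ shows that order $15$ separates all their models. The condition on $\Gamma_X$ is therefore needed.

## V. Complexity Analysis

If $F(K)$ has $f$ simplices, the test of Theorem 7 consists of $f^\beta$ runs of color refinement. It takes polynomial time for fixed $m$ and $\beta$. By contrast, the pairs in Theorem 15(b) have size polynomial in $k$, so separating them requires an order of at least a fixed positive power of their size.

For fixed $m\ge3$, the linear dependence on $\beta$ in Theorem 15(c) is optimal.

**Proposition 18.** *For every $k$, there are simply connected 4-dimensional regular cell complexes $K\equiv_kL$, with total Betti number $O(k)$, whose $m$-types are not rationally equivalent for any $m\ge3$.*

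*Proof.* Apply the Cai–Fürer–Immerman construction [7], in the form of [21], to a cubic expander. It gives two regular graphs $G,H$ of constant degree with $O(k)$ vertices. They are non-isomorphic as uncolored graphs, and no two vertices of either have the same neighborhood. Duplicator wins the $2k$-pebble game on them while preserving the proper coloring by base vertices.

Let $S$ be the boundary of a tetrahedron, with a base vertex. Define $K_G\subseteq S^{V(G)}$ as the union of the coordinate products $S_u\times S_v$ over the edges $uv$. This complex is simply connected. Its cohomology has a basis consisting of $1$, classes $x_v$ of degree two, and products $x_ux_v$ for edges $uv$. All other products of two generators vanish.

Order the ends of each edge by color. Every cell of $K_G$ is then uniquely specified by at most two vertices of $G$ and a non-base cell of $S$ for each of them. Using two graph pebbles per cell shows that $K_G\equiv_kK_H$.

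For $m\ge3$, the rational $m$-type determines the set $Z=\{x\in H^2(K_G;\mathbb Q):x^2=0\}$, because $H^4(P_mK_G;\mathbb Q)\to H^4(K_G;\mathbb Q)$ is injective. An element lies in $Z$ exactly when its support is an independent set. The maximal linear subspaces of $Z$ are therefore the coordinate subspaces of the maximal independent sets.

Since $G$ is regular with distinct neighborhoods, no neighborhood contains another. For $u\ne v$, some maximal independent set consequently contains $v$ but not $u$. The minimal nonzero intersections of these subspaces are thus the lines $\mathbb Qx_v$. Two such lines span a subspace of $Z$ exactly when their vertices are nonadjacent. Hence $Z$ determines $G$ up to isomorphism, and the two rational $m$-types differ. ∎

## VI. Conclusion

We classified the homotopy information available to the WL hierarchy on combinatorial complexes, for nilpotent spaces and any fixed range of degrees. It consists of the rational homotopy type and the image of the fundamental group in its rationalization. Marked CCWL already recovers this information. Every further distinction can be hidden from any fixed order by subdividing and twisting a Postnikov tower.

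The lower bounds use the freedom to add homology just above the range under study, and they make no claim about restricted inputs such as triangulated manifolds. Theorems 7 and 13 hold for arbitrary fundamental groups, but an exact classification beyond the nilpotent case remains open.
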